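# Limits of Robustness to Input Delay Perturbations for a Class of Nonlinear Systems, and Their Attainment by Predictor Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear predictor feedback is known to remain locally stabilizing when a long input delay is slightly perturbed. We determine how much of the region of attraction must be given up, by this or any other controller. We consider plants of any order in output-feedback canonical form, with measured state and zero initial actuator state, whose nonlinearities are odd, nondecreasing, convex on the positive half-line and of at most polynomial growth. When the delay is long enough for the free response to double, we give a formula for the largest measurable delay perturbation that a causal controller can tolerate on a box of initial states. The formula is exact up to constants that depend only on the order and the growth exponent, and a predictor feedback with a periodic gain attains it. Global stabilization under small or vanishing perturbations is possible if and only if the nonlinearities grow at most linearly. Under summable perturbations it is possible if and only if an explicit integral diverges, which places the critical growth at $D^{-1}X\ln\ln X$ for first-order plants with delay $D$. For first-order plants, both conditions remain exact when the rate of the perturbation is also restricted. We also treat undamped oscillators with hardening springs.

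## 1. Introduction

A control signal sent over a network arrives after a delay whose nominal value may be known, but whose fluctuations are not. The nominal delay can be compensated however long it is. Predictor feedback does this for linear plants [1], and it does so globally for stabilizable forward complete nonlinear plants [2]. It remains to find how large a fluctuation can be tolerated, and from which initial states.

For linear plants, predictor feedback is globally robust to a small constant mismatch [3] and to small measurable perturbations of any rate [4]. The closest work to ours is that of Bekiaris-Liberis and Krstic [5]. They prove local robustness of nonlinear predictor feedback to time- and state-dependent perturbations of small magnitude and rate. For linear plants they prove global robustness in four different metrics. They also observe that their nonlinear estimates trade the region of attraction against the size of the perturbation. Delay-adaptive designs for nonlinear plants are likewise local when the actuator state is not measured [6], [7], while global results are available under structural or growth conditions [8], [9]. All these conditions are sufficient ones. They do not tell whether the loss of global stability is due to the analysis, to the predictor, or to the plant.

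Impossibility results exist in other settings. The delay margin of linear time-invariant controllers is limited by the unstable poles [10], although time-varying controllers remove this limit for constant delays [11]. Limits that apply to all feedback laws are known when the nonlinearity itself is uncertain [12], [13], [14]. Particular globally stable systems can be destabilized by decaying additive inputs [15]. In our problem the plant is known exactly, there is no noise, and only the future timing of the input is uncertain.

We consider plants in output-feedback canonical form with odd, monotone nonlinearities that are convex on the positive half-line and polynomially bounded. For delays over which the free response at least doubles, we find the best achievable trade-off up to constants and show that a predictor feedback attains it (Section 2). The design combines the act-and-wait idea [16] with the growing gains of prescribed-time control [17]. The converse uses pairs of scenarios that the controller cannot tell apart in time, as in [12]. Its main step is to show that any input which separates such a pair must vary sharply, and that mistiming this variation creates a worse pair.

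For the same plants we then give necessary and sufficient conditions for global robustness (Section 3). For first-order plants these settle the question in all four metrics of [5]. For higher-order plants, our impossibility results use perturbations of unrestricted rate. Finally, we treat undamped oscillators with hardening springs (Section 4) and work out examples (Section 5).

*Notation:* Inequalities between vectors are componentwise. The letters $c$ and $C$ denote positive constants that depend only on the order $n$ and the exponent $p$ of Assumption 1, and may change from line to line. The numbered constants and $Q$ are of the same kind but are fixed. For $\ell>0$ we write $\|X\|_\ell=\sum_{i=1}^n\ell^{n-i}|X_i|$.

## 2. Region of attraction under time- and state-dependent delay perturbations

We consider the plant

$$
\begin{aligned}
\dot X_i(t)&=X_{i+1}(t)+f_i(X_1(t)),\qquad i=1,\dots,n-1,\\
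\dot X_n(t)&=f_n(X_1(t))+U(t-D-\delta(t)),
\end{aligned}\tag{1}
$$

where $D>0$ is known and $U(\theta)=0$ for $\theta<0$. We write $F(X,v)$ for the right-hand side when the delayed input has the value $v$. The predictor feedback with gain $K(t)$ is

$$
U(t)=K(t)\hat P(t),\qquad \hat P(\theta)=X(t)+\int_{t-D}^{\theta}F(\hat P(s),U(s))\,ds,\quad t-D\le\theta\le t. \tag{2}
$$

The predictor is evaluated only when $K(t)\neq0$.

A *perturbation* is a Borel function $\delta$ with $\inf_t(D+\delta(t))>0$. A perturbation of the form $\delta(t,X(t))$ is such a function along each solution, so our positive results cover state dependence with any gradient.

A *causal controller* is any rule that determines $U(t)$ from the histories of $X$ and $\delta$ on $[0,t]$ and produces a locally bounded Borel signal. It may be nonlinear, time-varying, discontinuous and infinite-dimensional. Given the controller, each pair $(X(0),\delta)$ determines a maximal solution by the method of steps, which we call a *run*. A run is *unbounded* if it escapes in finite time or if $\sup_t(|X(t)|+|U(t)|)=\infty$. A controller *tolerates* a class of perturbations on a set of initial states if $X(t)\to0$ and $U(t)\to0$ in all the corresponding runs.

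**Assumption 1.** *The functions $f_i\in C^1(\mathbb R)$ are odd, nondecreasing, convex on $[0,\infty)$, and not all zero. There is $p\ge1$ such that $rf_i'(r)\le pf_i(r)$ for all $r\ge0$.*

This class contains linear plants, forward complete plants with superlinear growth, and plants with finite escape time. For $r>0$, let $\lambda(r)$ be the positive root of

$$
\sum_{i=1}^n\frac{f_i(r)}{r}\,\lambda^{-i}=1. \tag{3}
$$

It is the dominant unstable pole of the plant when each $f_i$ is replaced by its secant at amplitude $r$. We measure initial states with the boxes

$$
\mathcal B(R)=\{X:\ |X_i|\le\xi_i(R),\ i=1,\dots,n\},\qquad \xi_i(R)=R\lambda(R)^{i-1}.
$$

Let $\epsilon^*(R)$ be the supremum of those $\epsilon$ for which some causal controller tolerates all perturbations with $|\delta|\le\epsilon$ on $\mathcal B(R)$.

Let $Z$ be the unforced solution with $Z(0)=\xi(R)$, and let $Y=Y(R)=Z_1(D)$. Define

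$$
m(R)=\frac{R\,\lambda(R)^{n-1}}{Y\,\lambda(Y)^{n}}. \tag{4}
$$

If $Z$ escapes by time $D$, we set $Y=\infty$ and $m(R)=0$. In that case no controller succeeds on $\mathcal B(R)$, even with $\delta=0$. For $n=1$, the definition reads $m(R)=R/f_1(Y)$.

**Theorem 1.** *Under Assumption 1 there are constants $c$, $C$, $Q$, depending only on $n$ and $p$, such that the following holds for all $D,R>0$ with $2R\le Y<\infty$.*

*(i) There are a smooth periodic gain $K$ and a number $M_R$ such that the predictor feedback (2) gives*

$$
|X(t)|+|U(t)|\le M_R\,|X(0)|\,(3/4)^{t/(2D)},\qquad t\ge0,
$$

*for all $X(0)\in\mathcal B(R)$ and all perturbations with $|\delta|\le c\,m(R)$.*

*(ii) Every causal controller has an unbounded run with $X(0)=\pm\xi(R)$ and $0\le\delta\le C\,m(R)$.*

*(iii) If $n=1$ and $Y\ge QR$, every causal controller has an unbounded run with $X(0)=R$ and a Lipschitz perturbation satisfying $|\delta|\le C\,m(R)$ and $|\dot\delta|\le CR/Y$.*

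*In particular, $c\,m(R)\le\epsilon^*(R)\le C\,m(R)$.*

The numerator of (4) is the size of an input impulse that moves the state across the box. The denominator is the size of the input needed to arrest the plant $D$ time units later. Mistiming this input by $\epsilon$ produces an impulse $\epsilon Y\lambda(Y)^n$. The theorem says that stabilization is possible when this impulse is small compared with the original one, and impossible when it is large.

We now collect the consequences of Assumption 1 that are used below. For $N\ge1$,

$$
Nf_i(r)\le f_i(Nr)\le N^pf_i(r),\qquad \lambda(r)\le\lambda(Nr)\le N^{p-1}\lambda(r). \tag{5}
$$

Hence $N\mathcal B(R)\subset\mathcal B(NR)$ and $m(R)\le R/(Y\lambda(Y))$. From (3),

$$
f_i(r)\le r\lambda(r)^i,\qquad f_i'(y)\le p\lambda(r)^i\quad\text{for }|y|\le r, \tag{6}
$$

$$
\sum_{i=1}^n f_i(r)\frac{s^i}{i!}\ge\frac{r\lambda(r)s}{n!}\quad\text{if }\lambda(r)s\ge1. \tag{7}
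$$

Since $f_i'$ is even and nondecreasing on $[0,\infty)$,

$$
f_i(y+r)-f_i(y-r)\ge2f_i(r)\qquad\text{for all }y\in\mathbb R,\ r\ge0. \tag{8}
$$

The plant is cooperative, so the comparison principle applies: subsolutions and supersolutions with ordered initial states and ordered inputs stay ordered [18]. By a *supersolution* we mean an absolutely continuous $E\ge0$ with $\dot E\ge F(E,0)$. By (5), if $E$ is a supersolution, so is $E/N$ for $N\ge1$. By (8), if two solutions $X^\pm$ have ordered initial states and ordered inputs, then $(X^+-X^-)/2$ is a supersolution.

**Lemma 1.** *Let*

$$
\tau=\tau(R)=\frac1{4\lambda(2R)},\qquad J(R)=8^nn!\,\xi_n(2R),\qquad \mathcal T(r,r')=\int_r^{r'}\frac{ds}{s\lambda(s)}.
$$

*(a) $Y(R)/R$ is nondecreasing and $Z_1(t)\ge Re^{\lambda(R)t}$. If $Y<\infty$, then $Y\le nRe^{\lambda(Y)D}$.*

*(b) If $X(0)\in\mathcal B(r)$ and the input is bounded by $r\lambda(r)^n$, then $X(t)\in\mathcal B(r')$ whenever $\mathcal T(r,r')\ge2t$.*

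*If in addition $Y\ge2R$, the following statements hold.*

*(c) $\tau<D$ and $Z(\tau)\le\xi(2R)$. If $Y<\infty$, then $Z(D)\le\xi(C_1Y)$ for a constant $C_1\ge1$.*

*(d) If $E$ is a supersolution on $[\tau/2,D]$ with $E_n(\tau/2)\ge NJ(R)$ for some $N\ge1$, then $Y<\infty$ and $E_1(D)\ge NY$.*

*(e) $m(R')\le C\,m(R)$ for all $R'\ge R$.*

**Proof.** See Appendix A.

The next lemma describes one period of the controller, which consists of a short burst followed by a wait. It does not require Assumption 1.

**Lemma 2.** *There is $C_0\ge1$, depending only on $n$, with the following property. For every $\Lambda\ge2/D$, $T=1/\Lambda$ and $0<\nu\le T/4$, there is a smooth gain $K$ vanishing outside $(0,T)$ for which the statement below holds.*

*Let $t_1=t_0+D+2T$ and $b>0$, and suppose that:*

- *$f_i\in C^1$, $f_i(0)=0$, and $|f_i'(y)|\le\Lambda^i$ for $|y|\le C_0b\Lambda^{1-n}$;*
- *the unforced solution from $X(t_0)$ satisfies $\|\cdot\|_\Lambda\le b$ for $D$ time units;*
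- *$|\delta|\le\epsilon\le T$ on $[t_0,t_1]$, and $U=0$ on $[t_0-D-\epsilon,t_0]$.*

*Then the signal $U(t)=K(t-t_0)\hat P(t)$, $t\in[t_0,t_1]$, is determined by $X(t_0)$ and does not depend on $\delta$. Moreover,*

$$
\|X\|_\Lambda+T|U|\le C_0b\ \text{ on }[t_0,t_1],\qquad \|X(t_1)\|_\Lambda\le C_0\Lambda(\epsilon+\nu)b. \tag{9}
$$

**Proof.** See Appendix B.

**Lemma 3.** *Let Assumption 1 hold, let $2R\le Y<\infty$, and put $\Lambda=8p\lambda(nC_0C_1Y)$. There is $C_2$ such that Lemma 2 applies with $\nu=m(R)/(2C_2)$ whenever $X(t_0)\in s\mathcal B(R)$, $0<s\le1$, and its conditions on $\delta$ and $U$ hold. It gives*

$$
X(t_1)\in s\left(\frac12+\frac{C_2\,\epsilon}{m(R)}\right)\mathcal B(R),\qquad |U|\le CsY\lambda(Y)^n\ \text{ on }[t_0,t_1]. \tag{10}
$$

**Proof.** Lemma 1(c) gives $\Lambda D\ge2$, and (5) gives $\lambda(Y)\le\Lambda\le C\lambda(Y)$. Since $sZ$ is a supersolution and the $f_i$ are odd, the unforced solution from $X(t_0)$ lies between $-sZ$ and $sZ$. By Lemma 1(c) we may take $b=snC_1Y\Lambda^{n-1}$. The bound on $f_i'$ then follows from (6).

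By (9) and (4),

$$
\|X(t_1)\|_\Lambda\le C_2\,s\,(\epsilon+\nu)\,\xi_n(R)/m(R).
$$

Since $m(R)\le1/\lambda(Y)$, we can enlarge $C_2$ so that $\nu\le T/4$. Finally, $\Lambda\ge\lambda(R)$, so $\|X\|_\Lambda\le q\,\xi_n(R)$ implies $X\in q\mathcal B(R)$. ∎

The next two lemmas construct the destabilizing perturbations. They allow $Y=\infty$.

**Lemma 4.** *Under Assumption 1 there is $Q\ge8$ such that, if $Y\ge QR$, every causal controller has an unbounded run of the following kind. The initial state is $\pm\xi(R)$. The perturbation vanishes outside finitely or infinitely many disjoint intervals $I_0,I_1,\dots$ of length at most $D/2$, and*

$$
0\le\delta\le C_3\,m(2^kR)\quad\text{on }I_k.
$$

**Proof.** See Appendix C.

**Lemma 5.** *Let Assumption 1 hold with $n=1$, and let $Y\ge QR$, with $Q$ enlarged if necessary. Every causal controller has an unbounded run with $X(0)=R$ and a Lipschitz perturbation such that*

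$$
|\delta|\le C\,m(R),\qquad|\dot\delta|\le\frac{CR}{Y},\qquad\int_0^\infty\left(\frac{|\delta|}{D}+|\dot\delta|\right)dt\le C\sum_{k\ge0}m(2^kR).
$$

*If $\lambda$ is unbounded, then also $|\delta(t)|+|\dot\delta(t)|\to0$.*

**Proof.** See Appendix D.

*Proof of Theorem 1:* For (i), extend the gain of Lemma 3 with period $D+2T\le2D$, and let $\epsilon=m(R)/(4C_2)$, which is less than $T$. Each period starts $D+T$ time units after the end of the previous burst, so the condition on $U$ holds. By (10), every period reduces the factor $s$ to at most $3s/4$. The first estimate in (9) bounds $X$ and $U$ within each period by a multiple of $s$. This proves (i).

If $Y\ge QR$, part (ii) follows from Lemma 4 and Lemma 1(e). If $2R\le Y<QR$, then $m(R)\ge c/\lambda(R)$ by (5). Put $D'=D+(\ln Q)/\lambda(R)$. By Lemma 1(a), Lemma 4 applies with the nominal delay $D'$. Together with Lemma 1(e), it gives an unbounded run whose total delay lies in $[D',D'+C/\lambda(R)]$. This interval is contained in $[D,D+Cm(R)]$ for a larger $C$.

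Part (iii) is contained in Lemma 5. ∎

The structure in Assumption 1 is needed only for the two bounds to match. Consider other $C^1$ nonlinearities $\tilde f_i$ with $\tilde f_i(0)=0$, and keep $\mathcal B$ and $m$ as defined by the $f_i$. The proof of (i) is unchanged if $|\tilde f_i'|\le f_i'$, with no sign or convexity condition on $\tilde f_i$. The proof of (ii) is unchanged if $\tilde f_i'\ge f_i'$, since it uses the plant only through monotonicity and (8).

## 3. Global robustness to small, vanishing and summable delay perturbations

We now ask when one controller works on all of $\mathbb R^n$. By (3) and (6), $\lambda$ is bounded if and only if all the $f_i$ grow at most linearly. We call a perturbation *summable* if

$$
\|\delta\|_\Sigma=\sum_{j\ge0}\ \sup_{j\le t\le j+1}|\delta(t)|<\infty.
$$

For locally absolutely continuous perturbations, $\|\delta\|_\Sigma\le\int_0^\infty(|\delta|+|\dot\delta|)\,dt$.

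**Theorem 2.** *Let Assumption 1 hold and let $D>0$.*

*(i) If $\lambda$ is bounded, there are $\epsilon_0>0$ and a periodic predictor feedback (2) that tolerates on $\mathbb R^n$ all perturbations with $\limsup_{t\to\infty}|\delta(t)|<\epsilon_0$. If $\lambda$ is unbounded, then for every $\epsilon>0$ every causal controller has an unbounded run with $|\delta|\le\epsilon$ and $\delta(t)\to0$.*

*(ii) If*

$$
\int_1^\infty m(R)\,\frac{dR}{R}=\infty, \tag{11}
$$

*there is a causal controller that tolerates on $\mathbb R^n$ all summable perturbations. If (11) fails, then for every $\epsilon>0$ every causal controller has an unbounded run with $\|\delta\|_\Sigma\le\epsilon$.*

*(iii) If $n=1$, the destabilizing perturbations can be taken Lipschitz. In (i) they can be chosen with $|\delta|+|\dot\delta|\le\epsilon$ and $|\delta|+|\dot\delta|\to0$. In (ii) they can be chosen with $\int_0^\infty(|\delta|+|\dot\delta|)\,dt\le\epsilon$.*

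Theorems 2 and 3 of [5] show that linear predictor feedback is globally robust when $|\delta|+|\dot\delta|$ is uniformly small, tends to zero, has a small moving average for large times, or has a small integral. Each of the first three conditions makes $\limsup|\delta|$ small, and the fourth implies summability. Thus, for first-order plants satisfying Assumption 1, global robustness in each of the first three metrics is achievable exactly under linear growth. In the fourth metric it is achievable exactly under (11). The fourth metric is strictly more forgiving, as Section 5.3 shows.

*Proof of Theorem 2:* We begin with the negative statements. If $\lambda$ is unbounded, Lemma 1(a) gives $R/Y\to0$ and $m(R)\to0$ as $R\to\infty$. Lemmas 4 and 5, applied with large $R$, give the negative part of (i) and its version in (iii).

If $\lambda$ is bounded, Lemma 1(a) shows that $m$ is bounded below on $[1,\infty)$, so (11) holds. Hence, if (11) fails, $\lambda$ is unbounded. For large $R$, Lemma 1(e) then gives

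$$
\sum_{k\ge0}m(2^kR)\le C\int_{R/2}^\infty m(s)\frac{ds}s,
$$

and the right-hand side tends to zero as $R\to\infty$. Each interval $I_k$ of Lemma 4 meets at most $D/2+2$ of the intervals $[j,j+1]$. Lemmas 4 and 5 therefore give the negative part of (ii) and its version in (iii).

For the positive part of (i), take $\Lambda=\max\{p\sup\lambda,\,2/D\}$. The bound on $f_i'$ in Lemma 2 holds everywhere, and we may take $b=e^{n\Lambda D}\|X(t_0)\|_\Lambda$. Choose $\epsilon_0=\nu=e^{-n\Lambda D}/(4C_0\Lambda)$ and extend the gain with period $D+2T$. All runs exist for all time, since $F$ is globally Lipschitz. Once $|\delta|\le\epsilon_0$, every period halves $\|X\|_\Lambda$.

It remains to prove the positive part of (ii). By (i), we may assume that $\lambda$ is unbounded. Fix $R_*$ with $Y(R_*)\ge2R_*$. Condition (11) implies that $Y(R)<\infty$ for all $R$. Since $m\le1/\lambda$, it also implies $\mathcal T(1,\infty)=\infty$, so the plant is forward complete by Lemma 1(b).

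The controller is the design of Lemma 3 with a scheduled radius. Put $t_0=0$ and $R_{-1}=R_*$. At time $t_k$ set

$$
R_k=\min\{R\ge R_{k-1}:\ X(t_k)\in\mathcal B(R)\}.
$$

Let $T_k$ be the burst length in Lemma 3 for $R=R_k$, and let $t_{k+1}=t_k+D+2T_k$. On $[t_k,t_{k+1}]$, send the burst that this lemma associates with $X(t_k)$. The $T_k$ are nonincreasing, and every period has length between $D$ and $2D$. Hence the numbers $\epsilon_k=\sup_{[t_k,t_{k+1}]}|\delta|$ are summable.

Let $\Psi(R)=\int_{R_*}^Rm(s)\,ds/s$ and $Y_k=Y(R_k)$. We claim that

$$
\Psi(R_{k+1})-\Psi(R_k)\le C\epsilon_k. \tag{12}
$$

Suppose first that $\epsilon_k\le T_k$. Since $T_k\le T_{k-1}$, Lemma 3 applies and gives $R_{k+1}\le R_k(1+C_2\epsilon_k/m(R_k))$. By Lemma 1(e), the left-hand side of (12) is at most

$$
C\,m(R_k)\ln\left(1+\frac{C_2\epsilon_k}{m(R_k)}\right)\le C\epsilon_k.
$$

Suppose next that $\epsilon_k>T_k$, so that $1/\lambda(Y_k)\le C\epsilon_k$. By (10), all values of $U$ sent before $t_{k+1}$ are bounded by $r\lambda(r)^n$, where $r=CY_k\ge Y_k$. Lemma 1(b) gives $\mathcal T(R_k,Y_k)\le2D$ and $\mathcal T(r,R_{k+1})\le4D$. Lemma 1(c) gives $\mathcal T(Y_k,r)\le C/\lambda(Y_k)\le CD$. Hence $\mathcal T(R_k,R_{k+1})\le CD$. For $s\ge R_k$, Lemma 1(a) gives

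$$
m(s)\le\frac{e^{-\lambda(s)D}}{\lambda(Y_k)}\le\frac1{D\lambda(s)\lambda(Y_k)}.
$$

The left-hand side of (12) is therefore at most $C/\lambda(Y_k)\le C\epsilon_k$. This proves the claim.

By (11) and (12), the sequence $R_k$ is bounded. Thus $m(R_k)$ is bounded away from zero, while $\epsilon_k\to0$. For large $k$ we have $\epsilon_k\le m(R_k)/(4C_2)$. From then on $R_k$ is constant, and (9), (10) show that $X$ and $U$ decay geometrically. ∎

## 4. Robustness for oscillators with hardening springs

The obstruction in Theorem 1 comes from instability. We now reverse the sign of the nonlinearity and consider

$$
\dot X_1=X_2,\qquad\dot X_2=-f(X_1)+U(t-D-\delta(t)). \tag{13}
$$

The unforced plant conserves the energy $\frac12X_2^2+V(X_1)$, where $V(y)=\int_0^yf$. We define $\lambda(r)=\sqrt{f(r)/r}$, and define $\mathcal B(R)$ and $\epsilon^*(R)$ as before.

**Theorem 3.** *Let $f_1=0$ and $f_2=f$ satisfy Assumption 1, and let $\lambda(R)D\ge1$. Then, for the plant (13),*

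$$
\frac{c}{\lambda(R)}\le\epsilon^*(R)\le\frac{C}{\lambda(R)}. \tag{14}
$$

*The lower bound is attained by a predictor feedback (2) with a smooth time-varying gain. Conversely, for every causal controller there is a perturbation with $0\le\delta\le C/\lambda(R)$ under which the energy of the run from $(R,0)$ never falls below its initial value.*

This is formula (4) with $Y=R$, as one expects when the free motion does not grow.

*Proof of Theorem 3:* Let $r_k=2^{-k}R$ and $\mu_k=\max\{\lambda(r_k),1/D\}$, so that $\mu_0=\lambda(R)$. Suppose that at the start $t_k$ of the $k$th period we have $|X_1|\le r_k$ and $|X_2|\le r_k\mu_k$. The energy is then at most $r_k^2\mu_k^2$, so the unforced solution has $|X_2|\le\sqrt2\,r_k\mu_k$. It also has $|X_1|\le3r_k$ for $D$ time units. This follows by integration if $\mu_k=1/D$, and from $V(2r_k)\ge r_kf(r_k)$ otherwise.

By (5) and (6), Lemma 2 applies with $\Lambda=C\mu_k$, $b=5r_k\Lambda$ and $\epsilon=\nu=c/\mu_0$, if $C$ is large and $c$ is then taken small. Since $\mu_k\le\mu_0$ and $\mu_k\le2^{p-1}\mu_{k+1}$, reducing $c$ in (9) gives $\|X(t_{k+1})\|_\Lambda\le r_{k+1}\mu_{k+1}$. The bounds assumed at $t_k$ therefore hold at $t_{k+1}$ with the index $k+1$. By (9), $X$ and $U$ tend to zero.

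For the converse, consider the motion under a constant input $u$. It is periodic and satisfies $\frac12X_2^2+V(X_1)=L(X_1)$, where $L$ is affine with slope $u$. The position oscillates over the interval on which $L\ge V$. Suppose that this interval contains $[-R,R]$. Then $L\ge V(R)$ at both endpoints, so the energy is at least $V(R)$ along the whole orbit.

We bound the period of such an orbit. Let $\bar y$ be the midpoint of the interval and $d\ge R$ its half-length. The function $\psi=L-V$ is concave and vanishes at the endpoints. By (8),

$$
\psi(\bar y)=\int_0^d\frac{f(\bar y+s)-f(\bar y-s)}2\,ds\ge V(d).
$$

Hence $\psi\ge V(d)s/d$ at distance $s$ from the nearer endpoint. Since $V(r)/r^2$ is nondecreasing and $V(R)\ge Rf(R)/(p+1)$, the period is at most

$$
\frac{8d}{\sqrt{2V(d)}}\le\frac{8R}{\sqrt{2V(R)}}=:h\le\frac C{\lambda(R)}.
$$

If the input is raised while the position is at the left endpoint, the line $L$ pivots upward about that endpoint, and the new interval contains the old one. The same is true if the input is lowered at the right endpoint.

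We now make the plant receive only the samples $u_k=U(kh)$, with $u_{-1}=0$. Choose $s_k\in[D+kh,\,D+(k+1)h)$ at which the position is at the left endpoint if $u_k\ge u_{k-1}$, and at the right endpoint otherwise. Put $\delta=h$ before $s_0$, and $\delta(t)=t-D-kh$ on $[s_k,s_{k+1})$. The plant input is then $u_k$ on $[s_k,s_{k+1})$. The construction is consistent because $u_k$ is fixed at time $kh<s_k$.

By induction, every interval of oscillation contains $[-R,R]$. So each $s_k$ exists, $0\le\delta\le2h$, and the energy stays at least $V(R)$. ∎

## 5. Examples

Let $R^*(\epsilon)$ be the supremum of the radii $R$ such that some causal controller tolerates $|\delta|\le\epsilon$ on $\mathcal B(R)$. We write $\asymp$ for equality up to constant factors. In Sections 5.1 and 5.3 these factors may depend on $D$ and on the plant.

### 5.1 A forward complete plant

Let $n=1$ and $f_1(X)=\frac12X\ln(1+X^2)$. This plant is smooth, forward complete and feedback linearizable, so predictor feedback stabilizes it globally when $\delta=0$. For large $R$ we have $Y\asymp R^{e^D}$ and $m(R)\asymp R^{1-e^D}/\ln R$. Hence, as $\epsilon\to0$,

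$$
R^*(\epsilon)\asymp\left(\epsilon\ln\frac1\epsilon\right)^{-1/(e^D-1)}.
$$

If we also require $|\dot\delta|\le\epsilon$, Theorem 1(iii) still bounds the radius by a multiple of $\epsilon^{-1/(e^D-1)}$. Therefore Theorem 1 of [5] cannot be made global, whatever controller is used.

### 5.2 Linear and cubic plants

For $\dot X=aX+U(t-D-\delta)$ with $aD\ge\ln2$, Theorem 1 gives $\epsilon^*\asymp e^{-aD}/a$. This is the order of the sufficient condition in [4].

For $\dot X=X^3+U(t-D-\delta)$, the states with $|X(0)|\ge R_0=(2D)^{-1/2}$ escape before the nominally delayed input arrives. For $R<R_0$ we have $m(R)=(1-2DR^2)^{3/2}/R^2$. For small $\epsilon/D$, the perturbation therefore removes the further fraction

$$
1-\frac{R^*(\epsilon)}{R_0}\asymp\left(\frac\epsilon D\right)^{2/3}.
$$

For the Duffing oscillator $\ddot y+y+y^3=U(t-D-\delta)$, Theorem 3 gives $R^*(\epsilon)\asymp1/\epsilon$ as $\epsilon\to0$.

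### 5.3 The critical growth for summable perturbations

Suppose that Assumption 1 holds and $\lambda(r)=\gamma\ln\ln r+O(1)$ as $r\to\infty$, with $\gamma>0$. An example is $n=1$ and $f_1(X)=\gamma X\ln\ln(e+X^2)$. Lemma 1(a) gives $\lambda(Y)=\lambda(R)+O(1)$, and hence

$$
m(R)\asymp\frac1{(\ln R)^{\gamma D}\,\ln\ln R}.
$$

Condition (11) holds if and only if $\gamma D\le1$. In that case one controller stabilizes the plant globally under every summable perturbation. If $\gamma D>1$, no controller does. For no $\gamma>0$ can a controller tolerate all vanishing perturbations globally.

## 6. Conclusions

For the plants considered here, the trade-off between the region of attraction and the size of the delay perturbation is a property of the plant. It is described by the single function $m(R)$, computed from one unforced trajectory. In the range covered by Theorem 1, no causal controller improves on a suitably tuned predictor feedback by more than a constant factor in the perturbation size. The behavior of $m$ at infinity also decides global robustness.

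We have not determined the best constants. We have proved impossibility under a rate restriction only for first-order plants, because the argument of Appendix D needs a scalar state to keep two runs ordered. Our destabilizing perturbations depend on time, and the corresponding limits for perturbations that depend on the state alone remain open.

## Appendices

### A. Proof of Lemma 1

(a) If $\tilde Z$ is the unforced solution from $\xi(NR)$, then $\tilde Z/N$ is a supersolution that starts above $\xi(R)$. Hence $Y(NR)\ge NY(R)$.

Let $a_j=f_j(R)/R$, $\lambda=\lambda(R)$ and $q_i=\lambda^{i-1}\sum_{j\ge i}a_j\lambda^{-j}$. Then $q_1=1$, $Rq\le\xi(R)$, and $\lambda q_i=q_{i+1}+a_i$, with $q_{n+1}=0$. Since $f_i(y)\ge a_iy$ for $y\ge R$, the function $Re^{\lambda t}q$ is a subsolution. This gives the lower bound on $Z_1$.

For the upper bound, let $G=\sum_i\lambda(Y)^{1-i}Z_i$. On $[0,D]$ we have $Z_1\le Y$, so (3) gives $\dot G\le\lambda(Y)G$. Also $G(0)\le nR$ and $Y\le G(D)$.

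(b) Let $\dot\varrho=2\varrho\lambda(\varrho)$ with $\varrho(0)=r$. Since $\lambda$ is nondecreasing, $\frac d{dt}\xi_i(\varrho)\ge2\varrho\lambda(\varrho)^i$. By (6), this is at least $F_i(\xi(\varrho),v)$ for every $|v|\le r\lambda(r)^n$. Comparison and oddness give $X(t)\in\mathcal B(\varrho(t))$.

(c) We have $\mathcal T(R,2R)\ge(\ln2)/\lambda(2R)>2\tau$. By (b), $Z(\tau)\le\xi(2R)$ and $Z_1(\tau)<2R$. Hence $\tau<D$.

Let $r\ge Y$ be the least number with $Z(D)\le\xi(r)$, and choose $i$ with $Z_i(D)=\xi_i(r)$. Since $Z$ is nondecreasing, $\dot Z_i\le2r\lambda(r)^i$ on $[0,D]$. Put $s=1/(4\lambda(r))\le\tau$. Then $Z_i\ge\xi_i(r)/2$ on $[D-s,D]$. Integrating $i-1$ times gives $Y\ge\frac12\xi_i(r)s^{i-1}/(i-1)!\ge cr$.

(d) Integration over $[\tau/2,\tau]$ gives

$$
E_i(\tau)\ge NJ(R)\frac{(\tau/2)^{n-i}}{(n-i)!}\ge N\xi_i(2R)\ge NZ_i(\tau).
$$

Since $E/N$ is a supersolution, it dominates $Z$ on $[\tau,D]$.

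(e) We may assume $Y(R')<\infty$. Put $N=\xi_n(R')/J(R)$. Then $Y(R')\ge NY(R)$. For $N\ge1$ this follows from (d), applied to the unforced solution from $\xi(R')$. For $N<1$ it follows from monotonicity. Hence $m(R')\le J(R)/(Y\lambda(Y)^n)\le C\,m(R)$. ∎

### B. Proof of Lemma 2

Take $t_0=0$. In this appendix $C$ depends only on $n$. We first argue as if the bound on $f_i'$ held everywhere. Then $F(\cdot,v)$ has Lipschitz constant at most $n\Lambda$ in the norm $\|\cdot\|_\Lambda$.

*The gain.* Let $A$ be the upper shift matrix and $B$ the last unit vector. Choose a row vector $\kappa$ such that $A+B\kappa$ has the eigenvalues $-2,\dots,-n-1$. Let $|\cdot|_*$ be the Euclidean norm in a basis of its eigenvectors.

Put $\ell(s)=a/(T-s)$, with $a\ge2$ to be chosen. Let $\chi$ be a smooth function that vanishes outside $(0,T-\nu)$, increases on $[0,\nu]$, equals one on $[\nu,T-2\nu]$, and decreases on $[T-2\nu,T-\nu]$. Define

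$$
K_i(s)=\chi(s)\,\kappa_i\,\ell(s)^{n+1-i}.
$$

*The nominal motion.* Let $\bar X$ be the unforced solution from $X(0)$ on $[0,D]$, continued after time $D$ under the input $u(s)=K(s)\bar X(D+s)$. Put $z_i(s)=\ell(s)^{n-i}\bar X_i(D+s)$. Then $u=\chi\ell\kappa z$. Since $\dot\ell=\ell^2/a$ and $\Lambda/\ell\le1/a$,

$$
\dot z=\ell\,[(A+\chi B\kappa)z+\zeta],\qquad|\zeta_i|\le\frac{(n-i)|z_i|+|z_1|}a.
$$

Fix $a=a(n)$ so large that $|\zeta|_*\le|z|_*$. Where $\chi=1$, we have $\frac d{ds}|z|_*\le-\ell|z|_*$. On each of the two ramps, $\frac d{ds}|z|_*\le C\ell|z|_*$, and the integral of $\ell$ is at most $a\ln2$. Therefore

$$
|z(s)|\le C(1-s/T)^a\,b,\qquad0\le s\le T-\nu.
$$

As $a\ge2$, it follows that $|\ell\kappa z|\le C\Lambda b$ and $|\frac d{ds}(\ell\kappa z)|\le C\Lambda^2b$ on this interval. Since $\chi$ has total variation $2$,

$$
\sup|u|+\int|\dot u|\le C\Lambda b. \tag{B.1}
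$$

Since $\ell\ge\Lambda$, we also have $\|\bar X\|_\Lambda\le Cb$ up to time $D+T-\nu$, and $\|\bar X(D+T-\nu)\|_\Lambda\le C\Lambda\nu b$. By Gronwall's inequality, the latter bound holds with a larger constant on all of $[D+T-\nu,t_1]$.

*The actual motion.* For $t\in[0,T]$, both $t-D$ and $t-D-\delta(t)$ lie in $[-D-\epsilon,0]$, because $D\ge2T$. Hence the plant is unforced during the burst and the predictor is exact. That is, $\hat P(t)=\bar X(t+D)$ and $U=u$.

The actual input $u(t-D-\delta(t))$ and the nominal input $u(t-D)$ both vanish for $t\le D-T$. By Fubini's theorem and (B.1),

$$
\int_0^{t_1}|u(t-D-\delta(t))-u(t-D)|\,dt\le2\epsilon\int|\dot u|\le C\epsilon\Lambda b.
$$

Gronwall's inequality on $[D-T,D+2T]$ gives $\|X-\bar X\|_\Lambda\le C\epsilon\Lambda b$. This proves (9).

For large $C_0$, these estimates keep $X$ and $\bar X$ strictly inside $\|\cdot\|_\Lambda<C_0b$, where the bound on $f_i'$ was assumed. A continuation argument removes the provisional assumption. ∎

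### C. Proof of Lemma 4

Fix the controller, and suppose that all runs of the stated kind are bounded. Put $R_k=2^kR$ and $Y_k=Y(R_k)$. By Lemma 1(a), $Y_k\ge QR_k$.

A *fork of level $k$ at time $\alpha$* is a pair of such runs $(X^\pm,U^\pm)$ with the following properties:

- their perturbations use only the intervals $I_0,\dots,I_{k-1}$ and vanish after $\alpha+D/2$;
- $U^+=U^-$ before time $\alpha$;
- $Y_k<\infty$, and $E=(X^+-X^-)/2$ satisfies $E(\alpha+D)\ge0$ and $E_1(\alpha+D)\ge Y_k$.

The two runs from $\pm\xi(R)$ with $\delta=0$ form a fork of level $0$ at time $0$. We show that a fork of level $k$ produces one of level $k+1$.

Write $h=1/(16\lambda(Y_k))$, so that $4h<D$ by Lemma 1(c). Let $T=Lh$, where the integer $L=L(n,p)$ is so large that $\lambda(Y_k/2)\,T\ge2^{n+3}n!$.

*Step 1: the two inputs must separate sharply.* Let $t_1=\alpha+D$, $u^\pm(t)=U^\pm(t-D)$ and $w=(u^+-u^-)/2$. Then $w=0$ before $t_1$, and the $u^\pm$ are the plant inputs after $t_1$. Put $g_i=(f_i(X_1^+)-f_i(X_1^-))/2$, and let $\mathcal I$ denote integration from $t_1$. For $t\ge t_1$,

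$$
E_1=S+W,\qquad W=\mathcal I^nw,\qquad S(t)=\sum_{i=1}^n\left(E_i(t_1)\frac{(t-t_1)^{i-1}}{(i-1)!}+\mathcal I^ig_i(t)\right).
$$

Extend $W$ by zero to $t<t_1$. Let $t^*$ be the first time after $t_1$ at which $|W|=S/2$, with $t^*=\infty$ if there is none.

Up to $t^*$ we have $E_1\ge S/2\ge0$. By (8), $g_i\ge f_i(S/2)\ge0$ there, so $S$ is nondecreasing and $S\ge Y_k$. For $t_1+T\le t\le t^*$, inequality (7) gives

$$
S(t)\ge\sum_{i=1}^nf_i\!\left(\frac{S(t-T)}2\right)\frac{T^i}{i!}\ge2^{n+2}S(t-T).
$$

If $t^*=\infty$, then $E_1$ is unbounded, contrary to our hypothesis. Hence $t^*<\infty$, and

$$
|W(t^*-jT)|\le2^{-n-3}S(t^*)\qquad\text{for all integers }j\ge1.
$$

Let $\Delta_Tg(t)=g(t)-g(t-T)$. The binomial coefficients in $\Delta_T^{n+1}$ sum to $2^{n+1}$, so

$$
|\Delta_T^{n+1}W(t^*)|\ge\frac{S(t^*)}2-\frac{S(t^*)}4\ge\frac{Y_k}4. \tag{C.1}
$$

*Step 2: one input varies sharply in a short window.* Let $\mathcal A_Tg(t)=\frac1T\int_{t-T}^tg$. Then $\Delta_T^{n+1}W=T^n\Delta_T\mathcal A_T^nw$. Since $T=Lh$, the operator $\Delta_T$ is a sum of $L$ delayed copies of $\Delta_h$, and $\mathcal A_T^n$ is an average of delayed copies of $\mathcal A_h$. By (C.1), there is a time $t_2$ with

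$$
|\Delta_h\mathcal A_hw(t_2)|\ge M_k:=\frac{Y_k}{4LT^n}\ge c\,Y_k\lambda(Y_k)^n.
$$

Necessarily $t_2>t_1$. Select one of the two runs whose signal $u=u^\pm$ satisfies

$$
|\Delta_h\mathcal A_hu(t_2)|\ge M_k. \tag{C.2}
$$

Let $\eta=h/j$ for a positive integer $j$. Writing $\Delta_h$ as a sum of $j$ delayed copies of $\Delta_\eta$, we obtain

$$
\int_{t_2-2h}^{t_2}|u(s)-u(s-\eta)|\,ds\ge\eta M_k. \tag{C.3}
$$

By (4) and (5), there is $C_3$ such that $2J(R_{k+1})/M_k\le\frac12C_3\,m(R_k)$. Also $m(R_k)\le16h/Q$. If $Q\ge8C_3$, we can therefore choose $j$ so that $\frac12C_3\,m(R_k)\le\eta\le C_3\,m(R_k)$. The integral in (C.3) is then at least $2J(R_{k+1})$.

*Step 3: mistiming the variation creates the next fork.* Let $\alpha'=t_2-2h$ and $I_k=(\alpha',t_2]$. Then $\alpha'>\alpha+D/2$, so the perturbation of the selected run vanishes from $\alpha'$ on.

Define two new runs by changing this perturbation on $I_k$ only. In the first, $\delta(s)\in\{0,\eta\}$ picks the larger of $u(s)$ and $u(s-\eta)$. In the second it picks the smaller. Both new runs agree with the selected one up to time $\alpha'$. By causality, their signals $U(\cdot-D)$ agree with $u$ up to time $\alpha'+D$.

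Their plant inputs are thus ordered on $I_k$ and equal on $(t_2,\alpha'+D]$. The new half-difference $E$ is a supersolution on $[\alpha',\alpha'+D]$, and (C.3) gives $E_n(t_2)\ge J(R_{k+1})$. Since $Y_k\ge4R_k$, we have $2h\le\tau(R_{k+1})/2$. As $E_n$ is nondecreasing, Lemma 1(d) gives $Y_{k+1}<\infty$ and $E_1(\alpha'+D)\ge Y_{k+1}$. The new runs form a fork of level $k+1$ at time $\alpha'$.

*Step 4: passage to the limit.* The runs selected at levels $k$ and $k+1$ agree up to the left endpoint of $I_k$, and these endpoints tend to infinity. They therefore define a limit run of the stated kind. The values of $U$ that enter (C.2) were sent no later than $t_2-D<\alpha'$, so they belong to the limit run. Hence $\sup|U|\ge M_k/2$ for every $k$ in that run. Since $M_k\to\infty$, this is a contradiction. ∎

### D. Proof of Lemma 5

Write $f=f_1$. The case $Y=\infty$ is settled by $\delta=0$, so assume $Y<\infty$. We use the emission time of the control as the independent variable, as in [5], [19]. Given a Borel function $\beta$ on $[-D,\infty)$ with $|\beta|\le1/2$, define

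$$
\sigma(\theta)=\theta+D+\int_{-D}^\theta\beta,\qquad\delta(\sigma(\theta))=\int_{-D}^\theta\beta,\qquad P(\theta)=X(\sigma(\theta)).
$$

Then $|\dot\delta|\le2|\beta|$ at corresponding times, $\int|\dot\delta|\,dt=\int|\beta|\,d\theta$, and

$$
P'(\theta)=(1+\beta(\theta))\,\big(f(P(\theta))+U(\theta)\big). \tag{D.1}
$$

If two functions $\beta$ agree up to $\alpha$, the corresponding controls agree up to $\sigma(\alpha)$.

Put

$$
R_k=2^kR,\quad Y_k=Y(R_k),\quad h_k=\frac1{16\lambda(Y_k)},\quad c_0=2^{-p-4},\quad\rho_k=\frac{4R_k}{c_0Y_k},
$$

and $h_{-1}=h_0$, $\rho_{-1}=\rho_0$. The sequences $h_k$ and $\rho_k$ are nonincreasing, and $\rho_kh_k\le C\,m(R_k)$. For $Q\ge8/c_0$ we have $\rho_k\le1/2$ and $4h_{k-1}\le\tau(R_{k+1})<D$.

We use the following observation. Suppose that $E\ge0$ and $E'\ge f(E)$ on an interval of length $h_k$, at the end of which $E\ge Y_k$. Then the increase of $E$ over this interval is at least

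$$
\min\{Y_k/2,\ h_kf(Y_k/2)\}\ge c_0Y_k. \tag{D.2}
$$

We construct inductively times $\alpha_k$ and runs from $X(0)=R$ such that $\beta=0$ after $\alpha_k$, and

$$
d_k:=\int_{-D}^{\alpha_k}\beta\ \text{ satisfies }\ |d_k|\le\rho_{k-1}h_{k-1},\qquad|P(\alpha_k+h_k)-P(\alpha_k)|\ge c_0Y_k. \tag{D.3}
$$

For $k=0$, take $\beta=0$ and $\alpha_0=-h_0$, and apply (D.2) to the unforced motion.

Given the $k$th run $P$, define two new runs $P^\pm$ as follows. Keep $\beta$ up to $\alpha_k$. On $(\alpha_k,\alpha_k+h_k]$ put $\beta^\pm=\pm\rho_k\operatorname{sgn}P'$. On the next interval of length $h_{k-1}$ put $\beta^\pm=-d_k/h_{k-1}$, which cancels the old offset. Afterwards put $\beta^\pm=0$. The three runs have the same control up to

$$
\omega:=\alpha_k+D-h_{k-1}\le\sigma(\alpha_k).
$$

If one of $P^\pm$ escapes by time $\omega$, we stop with that run, and return its offset to zero on an interval of length $h_k$ after $\omega$. Otherwise we continue as follows.

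On the first interval, (D.1) gives

$$
\pm(P^\pm-P)'=\pm(1+\beta^\pm)\big(f(P^\pm)-f(P)\big)+\rho_k|P'|.
$$

Hence $P^-\le P\le P^+$ there, and $E=(P^+-P^-)/2$ satisfies

$$
E(\alpha_k+h_k)\ge\rho_k\int_{\alpha_k}^{\alpha_k+h_k}|P'|\ge\rho_kc_0Y_k=2R_{k+1}.
$$

On the second interval $E$ is nondecreasing. On $[\alpha_k+2h_{k-1},\omega]$ it satisfies $E'\ge f(E)$, by (8). This last interval has length at least $D-\tau(R_{k+1})$. By Lemma 1(c) and comparison, $Y_{k+1}<\infty$ and $E(\omega)\ge Y_{k+1}$.

Put $\alpha_{k+1}=\omega-h_{k+1}$, so that

$$
\alpha_k+2h_{k-1}\le\alpha_k+D/2\le\alpha_{k+1}\le\alpha_k+D.
$$

By (D.2), one of $P^\pm$ moves by at least $c_0Y_{k+1}$ on $[\alpha_{k+1},\omega]$. Its offset is at most $\rho_kh_k$ in magnitude. This run satisfies (D.3) with the index $k+1$.

If the construction never stops, it defines a limit run. Suppose that $|X|$ and $|U|$ are bounded by $\bar r$ in that run. The $k$th run shares with it the value $P(\alpha_k)$ and the control on $[\alpha_k,\alpha_k+h_k]$. As long as $|P|\le c_0Y_k/2$, its speed is at most $\frac12c_0Y_k\lambda(Y_k)+\bar r$. For large $k$ it therefore stays in this range throughout the interval, and moves by at most $c_0Y_k/32+\bar rh_0$. This contradicts (D.3), so the limit run is unbounded.

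Finally, on $[\alpha_k,\alpha_{k+1}]$ we have $|\beta|\le\rho_{k-1}$. Both $|\delta\circ\sigma|$ and the integral of $|\beta|$ over this interval are at most $\rho_{k-1}h_{k-1}+\rho_kh_k$. In particular $|\delta|\le h_0<D/4$, so the perturbation is admissible. The image of the interval under $\sigma$ has length at most $3D/2$. With Lemma 1(e), these bounds give the three stated estimates, also when the construction stops. If $\lambda$ is unbounded, then $\rho_k\to0$ by Lemma 1(a), and so $|\delta|+|\dot\delta|\to0$. ∎
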